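# Accelerating Sampled-Data Consensus over Random Networks by Non-Uniform Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples the memoryless sampled-data consensus protocol needs when its sampling instants can be chosen freely in advance. The underlying graph is connected and undirected, and at every sample each direction of each link is available independently with a fixed probability $q\in(0,1)$. For graphs that satisfy a spectral dimension bound with dimension greater than two, we construct a schedule that halves the mean-square disagreement in $O(\sqrt\kappa)$ samples, where $1/\kappa$ is the normalized spectral gap. This is the order that Chebyshev iteration attains with perfectly reliable links.

We then show that two is the critical dimension for tori. On a torus of side $M$, uniform sampling needs $\Theta(M^2)$ samples. The best non-uniform schedule needs $\Theta(M)$ samples in dimension three or more, between $M^{1+c}$ and $M^{2-c}$ for large $M$ in dimension two, and $\Theta(M^2)$ in dimension one. The upper bounds extend to Markovian links at the cost of a logarithmic factor.

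## 1 Introduction

In a consensus protocol, every node moves toward the states reported by its neighbors [1, 2]. A digital implementation reads these states at discrete instants and holds the input in between. When the links are unreliable, the closed loop is a product of random matrices, and its speed is commonly measured in mean square [3].

Wu, Meng, Yang, Shi and Johansson [4] studied how sampling and link failures interact. For independent links and uniform sampling, they showed that mean-square consensus is governed by a critical inter-sampling interval. Their threshold limits how rarely the nodes may communicate, but only if all intervals are equal. Non-uniform intervals are treated in [4] in the range where each update is a convex combination. This leaves open how many samples consensus actually requires.

For reliable links, the benefit of unequal intervals is classical. Young [5] showed that reciprocals of Chebyshev nodes reduce the number of steps from order $\kappa$ to order $\sqrt\kappa$. Stable orderings of such steps were found by Lebedev and Finogenov [6] and by Fischer and Reichel [7]. Agarwal, Goel and Zhang [8] bounded all consecutive subproducts of the Lebedev–Finogenov ordering and showed that additive errors are amplified at most polynomially in $\kappa$. Acceleration by step sizes has since been extended beyond quadratic problems [9]. Its interaction with gradient noise is studied in [10, 11], where the benefit depends on the noise being small. These results do not cover link failures, which perturb every update by an amount comparable to the update itself, or larger.

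Acceleration over random networks has instead relied on memory. Kokiopoulou and Frossard [12] filter stored iterates. The provably accelerated gossip algorithms of [13, 14] use momentum variables and reciprocal exchanges. In [15], the square-root rate is recovered when the topology changes sufficiently rarely. For a fixed network, Berthier, Bach and Gaillard [16] used the spectral dimension to design polynomial gossip iterations.

This paper keeps the protocol and the link model of [4] and changes only the sampling instants. For independent failures on an undirected underlying graph, we prove the following.

- Under a spectral dimension bound with dimension greater than two, $O(\sqrt\kappa)$ samples halve the mean-square disagreement, for every fixed $q$ (Theorem 1). There is no logarithmic loss. Under the bound with dimension two, $O(\kappa^{1-c})$ samples suffice (Theorem 2).
- On the cycle, no schedule improves on uniform sampling by more than a constant factor. On the two-dimensional torus, every schedule misses the order $\sqrt\kappa$ by a power of $\kappa$ (Theorem 3). Both statements hold for every fixed $q<1$.
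- Consequently, the number of samples on a torus can be proportional to its diameter exactly when the dimension is at least three (Theorem 4).

To our knowledge, Theorem 1 is the first square-root bound for a memoryless protocol under link failures of fixed probability.

A heuristic explains the role of the dimension. An interval of length $H$ serves to damp modes with eigenvalue about $1/H$. Failures during this interval inject noise of relative energy $H^2\cdot H^{-1}$, and a fraction $H^{-D/2}$ of it lands in equally slow modes. The product $H^{1-D/2}$ tends to zero exactly when $D>2$. The difficulty is that the remaining noise is large and must be removed by further unstable, noisy updates.

Section 2 sets up the problem and two general estimates. Section 3 treats independent links, and Section 4 treats Markovian links. Section 5 summarizes the results.

*Notations:* $X'$ is the transpose of $X$, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1$ is the all-ones vector. The letters $c,C$ denote positive constants that may change from line to line. They never depend on the size of the network or the length of the schedule.

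## 2 Problem Formulation

### 2.1 Network and Sampling Model

Let $\mathrm G$ be a connected undirected graph with $\mathsf N\ge2$ nodes, maximum degree $\Delta$ and Laplacian $L$. Each edge consists of two opposite arcs. The sampling instants $0=t_0<t_1<\cdots$ are deterministic and common to all nodes, and $\tau_k=t_k-t_{k-1}$. Let $\mathrm E_k$ be the random set of arcs available at the $k$th sample. The protocol is
$$
\dot x_i(t)=\sum_{j:(j,i)\in \mathrm E_k}\big[x_j(t_{k-1})-x_i(t_{k-1})\big],\qquad t\in[t_{k-1},t_k).
$$
Writing $x(k)$ for the state at $t_k$ and $L(k)$ for the Laplacian of $\mathrm E_k$, we have $x(k)=[I-\tau_kL(k)]x(k-1)$. The link model is that of [4].

**(A1)** *The events $\{(j,i)\in \mathrm E_k\}$, over all arcs and all $k$, are independent and have probability $q\in(0,1)$.*

Introduce the normalized quantities
$$
A=\frac{L}{2\Delta},\qquad h_k=2\Delta q\,\tau_k,\qquad Z_k=\frac{L(k)}{2\Delta q}-A,\qquad \sigma=\frac{1-q}{\Delta q}.
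$$
The matrices $Z_k$ are independent and centered, and
$$
x(k)=(I-h_kA-h_kZ_k)\,x(k-1). \tag{1}
$$
The spectrum of $A$ lies in $[0,1]$. Let $1/\kappa$ be its smallest positive eigenvalue, and let $\Pi_s$ be its spectral projector for $(0,s]$. The dimension bound is the following.

**(A2)** *There are $K\ge1$ and $D>0$ such that $(\Pi_s)_{ii}\le Ks^{D/2}$ for all nodes $i$ and all $s\in(0,1]$.*

Assumption (A2) follows from the return-probability estimate $(e^{-tA})_{ii}-1/\mathsf N\le (K/e)\,t^{-D/2}$, by taking $t=1/s$. It is meant for families of graphs that share the same $K$ and $D$.

The basic example is the nearest-neighbor torus $\mathbb Z_M^D$ with $M\ge3$. Its orthonormal eigenvectors are the characters $\chi_\xi$, indexed by integer vectors $\xi\in(-M/2,M/2]^D$. Their entries have modulus $\mathsf N^{-1/2}$, and the eigenvalues of $A$ are
$$
\lambda_\xi=\frac1D\sum_{a=1}^D\sin^2\frac{\pi\xi_a}{M},\qquad 
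\frac{4\|\xi\|^2}{DM^2}\le\lambda_\xi\le\frac{\pi^2\|\xi\|^2}{DM^2}. \tag{2}
$$
A ball of radius $R$ about the origin contains at most $(3R)^D$ nonzero integer vectors. Hence (A2) holds with $K=(3\sqrt D/2)^D$, and $\kappa=\Theta(M^2)$.

### 2.2 Sampling Complexity

Let $J=I-\mathbf 1\mathbf 1'/\mathsf N$.

**Definition 1.** *The error of a schedule $h_1,\dots,h_n>0$ is*
$$
\operatorname{err}(h_1,\dots,h_n)=\sup_{\|Jx(0)\|=1}\mathbb E\|Jx(n)\|^2 .
$$
*The sampling complexity $n_*$ is the least $n$ for which some schedule has error at most $1/2$.*

The error is submultiplicative under concatenation. Repeating a schedule therefore gives error at most $\varepsilon$ after $n_*\lceil\log_2(1/\varepsilon)\rceil$ samples. Under indefinite repetition, $\sum_k\mathbb E\|Jx(k)\|^2<\infty$, so consensus holds in mean square, in expectation and almost surely.

### 2.3 Propagation of Second Moments

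For $F\ge0$ on $(0,1]$, extended by $F(0)=0$, define
$$
\mu_k(F)=\mathbb E\,x(k)'F(A)x(k),\qquad 
\zeta_k(F)=\mathbb E\,[Z_kx(k-1)]'F(A)[Z_kx(k-1)].
$$
We regard $\mu_k$ and $\zeta_k$ as measures in the variable $\lambda\in(0,1]$. The total mass of $\mu_k$ is $\mathbb E\|Jx(k)\|^2$. Put
$$
\mathcal E_k=\mathbb E\,x(k-1)'Ax(k-1),\qquad P_{ik}(\lambda)=\prod_{i<j<k}(1-h_j\lambda).
$$

**Lemma 1.** *Let (A1) and (A2) hold. Then $\mu_k=(1-h_k\lambda)^2\mu_{k-1}+h_k^2\zeta_k$, and hence*
$$
\mu_{k-1}(F)=\mu_0(P_{0k}^2F)+\sum_{0<j<k}h_j^2\,\zeta_j(P_{jk}^2F). \tag{3}
$$
*Moreover, with $\gamma=K/q$ and $\nu=D/2$,*
$$
\zeta_k((0,s])\le\gamma s^\nu\mathcal E_k,\qquad 0<s\le1. \tag{4}
$$

*Proof.* The recursion follows from (1), since $Z_k$ is centered and independent of $x(k-1)$. For fixed $x$, the coordinates of $Z_kx$ depend on disjoint sets of arcs, so they are independent. Their variances add up to
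$$
\frac{q(1-q)}{(2\Delta q)^2}\sum_i\sum_{j\sim i}(x_i-x_j)^2=\sigma\,x'Ax. \tag{5}
$$
Thus $\mathbb E\|\Pi_sZ_kx\|^2\le\max_i(\Pi_s)_{ii}\,\sigma x'Ax$, which gives (4). $\square$

Iterating (3) produces a sum over the sets of times at which noise is injected. The next lemma bounds such sums by a tree argument of the kind used in cluster expansions [17].

Let $d$ be a positive symmetric function on pairs of distinct indices in $\{0,\dots,n+1\}$, and let $d_*=d(0,n+1)$. Fix $\Gamma>0$ and $r\in[2,3]$. For $S=\{j_1<\dots<j_p\}\subseteq\{1,\dots,n\}$, put $j_0=0$, $j_{p+1}=n+1$, and
$$
\operatorname{wt}(S)=\prod_{j\in S}\Gamma h_j^2\ \prod_{a=0}^{p}d(j_a,j_{a+1})^{-r}.
$$
With the convention $h_0=h_{n+1}=\infty$, define
$$
\Sigma=\max_{0\le i\le n+1}\ \sum_{\substack{1\le j\le n,\ j\ne i\\ h_j\le h_i}}h_j^2\,d(i,j)^{-r}.
$$

**Lemma 2.** *Suppose that $\Gamma\Sigma\le10^{-4}$ and that*
$$
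d(i,k)\le6\max\{d(i,j),d(j,k)\}\quad\text{whenever } i<j<k \text{ and } h_j\le\min\{h_i,h_k\}. \tag{6}
$$
*Then $\sum_{S\ne\emptyset}\operatorname{wt}(S)\le d_*^{-r}/10$.*

*Proof.* Order the indices by their values $h_j$, breaking ties arbitrarily, and denote this order by $\prec$. Put $a_{ij}=216\,\Gamma h_j^2d(i,j)^{-r}$ for $1\le j\le n$ and $j\prec i$. Then $\sum_ja_{ij}\le\epsilon:=0.0216$ for every $i$.

Let $j$ be the $\prec$-smallest element of $S$, and let $i<j<k$ be its neighbors in $S\cup\{0,n+1\}$. By (6),
$$
\frac{\operatorname{wt}(S)}{\operatorname{wt}(S\setminus\{j\})}
=\Gamma h_j^2\Big(\frac{d(i,k)}{d(i,j)d(j,k)}\Big)^r\le\max\{a_{ij},a_{kj}\}.
$$
Call a maximizing neighbor the parent of $j$, remove $j$, and repeat. This assigns to $S$ a forest on $S\cup\{0,n+1\}$, rooted at $0$ and $n+1$, in which every child precedes its parent under $\prec$. The ratio $\operatorname{wt}(S)/\operatorname{wt}(\emptyset)$ is at most the product of the $a_{ij}$ over the edges of this forest.

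Define $Y_i=\prod_{j\prec i,\,1\le j\le n}(1+a_{ij}Y_j)$ recursively. The expansion of $Y_0Y_{n+1}$ contains the product for every such forest. By induction along $\prec$, we have $Y_i\le e^{2\epsilon}<2$. Hence
$$
\sum_{S\neq\emptyset}\operatorname{wt}(S)\le(e^{4\epsilon}-1)\,d_*^{-r}\le d_*^{-r}/10. \qquad\square
$$

## 3 Independent Random Networks

### 3.1 Full Acceleration above Dimension Two

We first show that a single infinite sequence of intervals serves all graphs with the same constants in (A1) and (A2). The spectral gap is needed only to decide when to stop or restart.

**Theorem 1.** *Let (A1) and (A2) hold with $D>2$. There are a sequence $h_1,h_2,\ldots>0$, an integer $n_0\ge2$ and constants $c,C>0$, all depending only on $q,K,D$, such that*
$$
\operatorname{err}(h_1,\dots,h_n)\le C\Big(\frac{\kappa}{n^2}+n^{-c}\Big),\qquad \sum_{k=1}^nh_k\le Cn^2,
$$
*for every $n=2^jn_0-1$, $j\ge0$. In particular, $n_*=O(\sqrt\kappa)$, and this bound is achieved within normalized time $O(\kappa)$.*

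*Proof.* We use only (3) and (4) with $\nu>1$. The proof has four steps. We define the schedule, estimate products of its long factors, deduce a bound on every $P_{ik}$, and apply Lemma 2.

**Step 1.** Let $u_l\in(0,1)$, $l\ge1$, be the van der Corput sequence: if $l=\sum_ab_a2^a$ in binary, then $u_l=\sum_ab_a2^{-a-1}$. The first $a$ digits of $u_l$ correspond bijectively to $l\bmod 2^a$. The definition gives three properties.

- **(V1)** Among any $m$ consecutive terms, the number in a dyadic interval $[b2^{-a},(b+1)2^{-a})\subseteq[0,1)$ differs from $m2^{-a}$ by less than one.
- **(V2)** If $2^p$ is the largest power of two dividing $l$, then $2^{-p-1}\le u_l<2^{-p}$.
- **(V3)** If $m$ is a power of two, then $\{u_1,\dots,u_{m-1}\}=\{1/m,\dots,(m-1)/m\}$.

Define
$$
\rho(s)=1+\frac1{\log(e/s)}\quad(0<s\le1),\qquad \rho(s)=2\quad(s\ge1),
$$
and let $g$ be the inverse of $s\mapsto\int_0^s\rho$. The function $g$ is concave, $g(0)=0$, and $1/2\le g'\le1$. A constant density would imitate Chebyshev nodes near the origin. The slow increase of $\rho$ will provide extra damping at every scale.

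Let $T\ge1$ and $1/h_\circ\ge2$ be integers, to be chosen in Step 4. A *pad* consists of $256T/h_\circ$ *short* intervals of length $h_\circ$. The $l$th *long* interval has length $H_l=T/g(u_l)^2\ge T$. The sequence is
$$
\text{pad},\ H_1,\ \text{pad},\ H_2,\ \text{pad},\ H_3,\ \dots \tag{7}
$$
The constants in Steps 2 and 3 do not depend on $T$ or $h_\circ$.

**Step 2.** With $\theta=\sqrt{T\lambda}$, the factor of the $l$th long interval is $1-\theta^2/g(u_l)^2$.

**Lemma 3.** *There are absolute constants $c,C>0$ such that the following hold for all $\theta>0$.*

*(i) If $m$ is a power of two, then*
$$
\prod_{l=1}^{m-1}\Big|1-\frac{\theta^2}{g(u_l)^2}\Big|\le\frac{Ce^{64m\theta^2}}{m\theta}.
$$

*(ii) If $\mathcal I$ is a set of $m\ge1$ consecutive positive integers and $u_*=\min_{l\in\mathcal I}u_l$, then*
$$
\prod_{l\in\mathcal I}\Big|1-\frac{\theta^2}{g(u_l)^2}\Big|\le\Big(1+\frac{\theta^2}{g(u_*)^2}\Big)e^{64m\theta^2}\,\mathcal R(m,\theta),
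$$
*where $\mathcal R=1$ for $\theta\ge1/4$, and*
$$
\mathcal R(m,\theta)=\exp\Big(C\log^2(2+m\theta)-\frac{c\,m\theta}{\log^2(e/\theta)}\Big)\qquad\text{for }\theta<1/4 .
$$

*Proof.* Write $f(u)=\log|1-\theta^2/g(u)^2|$ and $v=g^{-1}(\theta)\in[\theta,2\theta]$. The function $f$ decreases on $(0,v)$ and increases to zero on $(v,\infty)$. Define
$$
\Psi(y)=\int_0^y\log|1-z^{-2}|\,dz=(y+1)\log(y+1)+(y-1)\log|y-1|-2y\log y. \tag{8}
$$
It first increases and then decreases, and it tends to zero at $0$ and at $\infty$. Hence $\Psi>0$ on $(0,\infty)$.

For $\theta<1/4$, a change of variable and an integration by parts give
$$
\int_0^\infty f=\int_0^\infty\log\Big|1-\frac{\theta^2}{s^2}\Big|\rho(s)\,ds
=-\theta\int_0^1\frac{\Psi(s/\theta)}{s\log^2(e/s)}\,ds .
$$
Keep only $s\in[\theta/2,\theta]$ in the last integral, and use $f(u)\ge-8\theta^2/u^2$ for $u\ge1$. This yields
$$
\int_0^1f\le8\theta^2-\frac{c\,\theta}{\log^2(e/\theta)},\qquad\theta<1/4. \tag{9}
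$$

*Proof of (i).* By (V3), the product runs over $u=j/m$, $1\le j<m$. For $\theta\ge1/4$, it is at most
$$
\prod_{j\ge1}\Big(1+\frac{4m^2\theta^2}{j^2}\Big)=\frac{\sinh(2\pi m\theta)}{2\pi m\theta}\le\frac{e^{8\pi m\theta^2}}{m\theta}.
$$
For $\theta<1/4$, split $f=f_0+f_1$, where $f_0(u)=\log|1-v^2/u^2|$ and
$$
f_1(u)=\log\frac{g(u)-g(v)}{u-v}+\log\frac{g(u)+g(v)}{u+v}-2\log\frac{g(u)}u .
$$
All three quotients lie in $[1/2,1]$. By concavity of $g$, the first and third are monotone, and the superlevel sets of the second are intervals. Thus $|f_1|$ and the total variation of $f_1$ are bounded by absolute constants. Since $\int_0^1f_0=v\Psi(1/v)>0$, (9) gives
$$
\sum_{j=1}^{m-1}f_1(j/m)\le m\int_0^1f_1+C\le8m\theta^2+C .
$$
Euler's product for the sine and $v\le1/2$ give
$$
\prod_{j=1}^{m-1}\Big|1-\frac{m^2v^2}{j^2}\Big|\le\frac1{\pi mv}\prod_{j\ge m}\Big(1-\frac{m^2v^2}{j^2}\Big)^{-1}\le\frac{e^{4mv^2}}{\pi mv}.
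$$
Together these prove (i).

*Proof of (ii).* By (V1), the $j$th smallest of the points $u_l$, $l\in\mathcal I$, is at least $(j-1)/(2m)$. The product over all points except $u_*$ is therefore at most
$$
\prod_{j\ge1}\Big(1+\frac{16m^2\theta^2}{j^2}\Big)\le e^{4\pi m\theta}.
$$
This proves (ii) if $\theta\ge1/4$ or $m\theta\le2$.

Assume now that $\theta<1/4$ and $m\theta>2$. Truncate the two singularities of $f$ by setting
$$
\tilde f(u)=\max\big\{f(\max\{u,1/(2m)\}),\,-\log(m\theta)\big\}.
$$
We have $f(u_l)\le\tilde f(u_l)$ whenever $u_l\ne u_*$, and $\tilde f(u_*)\ge-\log(m\theta)$. Hence
$$
\sum_{l\in\mathcal I}f(u_l)\le\log\Big(1+\frac{\theta^2}{g(u_*)^2}\Big)+\log(m\theta)+\sum_{l\in\mathcal I}\tilde f(u_l). \tag{10}
$$
Since $1/(2m)<v$, we also have $\tilde f\le\max\{f,-\log(m\theta)\}$. Substitute $y=g(u)/\theta$, so that $du\le2\theta\,dy$. Note that $|1-y^{-2}|\ge|y-1|$ whenever $|1-y^{-2}|\le1/2$. It follows that
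$$
\int_0^1\tilde f\le\int_0^1f+2\theta\int_{|y-1|\le1/(m\theta)}\log\frac1{m\theta|y-1|}\,dy=\int_0^1f+\frac4m. \tag{11}
$$

It remains to compare the sum with the integral, as in Koksma's inequality [18]. Let $\mathcal D(u)=\#\{l\in\mathcal I:u_l<u\}-mu$. The interval $[0,u)$ is a union of dyadic intervals with distinct lengths in $[1/m,u]$ and a remainder contained in one dyadic interval of length less than $2/m$. By (V1), $|\mathcal D(u)|\le C\log(2+mu)$.

On $[0,2v]$, the function $\tilde f$ has two monotone pieces and takes values between $-\log(m\theta)$ and $\log(16m^2\theta^2)$. On $[2v,1]$, we have $g\ge3\theta/2$, so $|\tilde f'(u)|\le C\theta^2/u^3$. Since $\mathcal D(0)=\mathcal D(1)=0$,
$$
\Big|\sum_{l\in\mathcal I}\tilde f(u_l)-m\int_0^1\tilde f\Big|\le\int_0^1|\mathcal D|\,|\tilde f'|\le C\log^2(2+m\theta).
$$
Combining this with (9)–(11) proves (ii). $\square$

**Step 3.** Fix a power of two $m$ and stop (7) after the $m$th pad. The resulting schedule has $n=mn_0-1$ intervals, where $n_0=1+256T/h_\circ$.

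For $0\le i<k\le n+1$, let $t(i,k)$ be the total length of the short intervals strictly between positions $i$ and $k$. Let $H_{ik}$ be the largest long interval strictly between them, or $0$ if there is none. Define
$$
d(i,k)=1+t(i,k)+t(i,k)^2/T .
$$
This function does not decrease when the range $[i,k]$ is enlarged. It satisfies (6), because $t(i,k)\le t(i,j)+t(j,k)+1$.

**Lemma 4.** *For $b>\delta>0$ there is $C=C(b,\delta)$ such that, with $d=d(i,k)$,*
$$
\sup_{0<\lambda\le1}\lambda^bP_{ik}(\lambda)^2\le Cd^{\,\delta-b}\big(1+H_{ik}^2d^{-2}\big).
$$

*Proof.* Put $Q(\lambda)=|P_{ik}(\lambda)|/(1+H_{ik}\lambda)$. It suffices to prove $\lambda^bQ^2\le Cd^{\,\delta-b}$ and to apply this with both $b$ and $b+2$. Let $t=t(i,k)$, and let $m_1$ be the number of long intervals strictly between $i$ and $k$. The short intervals contribute a factor of at most $e^{-t\lambda}$.

If $m_1\le1$, then $Q\le e^{-t\lambda}$ and $t\le512T$. Thus $d\le C(1+t)$, and the bound follows.

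If $m_1\ge2$, then $128Tm_1\le t\le512Tm_1$. Lemma 3(ii) gives $Q\le e^{-64m_1\theta^2}\mathcal R(m_1,\theta)$. Also $d\le CTm_1^2$. With $y=m_1\theta$, we obtain
$$
\lambda^bd^{\,b-\delta}Q^2\le C\lambda^\delta y^{2(b-\delta)}e^{-128y\theta}\,\mathcal R(m_1,\theta)^2 .
$$
This is bounded for $\theta\ge1/4$. For $\theta<1/4$, put $\ell=\log(e/\theta)$. The inequality $\log(2+y)\le2\log\ell+\log(2+y/\ell^2)$ shows that
$$
y^{2(b-\delta)}\mathcal R(m_1,\theta)^2\le C\exp(C\log^2\ell).
$$
Since $\lambda^\delta\le\theta^{2\delta}=e^{-2\delta(\ell-1)}$, the product is again bounded. $\square$

**Step 4.** Set
$$
\delta=\min\{\nu-1,1\}/7,\qquad a=1+6\delta<\nu,\qquad r=2+\delta .
$$
Summing (4) over dyadic ranges of $\lambda$ gives $\zeta_j(\lambda^{-a})\le C\mathcal E_j$. Hence $\zeta_j(F)\le C\mathcal E_j\sup_\lambda\lambda^aF(\lambda)$. Define
$$
\omega(i,k)=d(i,k)^{-r}+\sum_{i<j<k}d(i,j)^{-r}h_j^2\,d(j,k)^{-r}.
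$$
Since $\omega(i,k)\ge d(i,k)^{-r}+H_{ik}^2d(i,k)^{-2r}$, Lemma 4 gives
$$
\sup_\lambda\lambda^bP_{ik}^2\le C\,d(i,k)^{2+3\delta-b}\,\omega(i,k).
$$
Take $\|Jx(0)\|=1$ and use this bound in (3) with $b=1$, $b=1+a$ and $b=a$. For a constant $C_1\ge1$ depending only on $\gamma$ and $\nu$,
$$
\mathcal E_k\le C_1d_*^{1+3\delta}\omega(0,k)+C_1\sum_{0<j<k}h_j^2\,\omega(j,k)\,\mathcal E_j,
$$
$$
\mathbb E\|Jx(n)\|^2\le\mu_0(P_{0,n+1}^2)+C_1d_*^{1-3\delta}\sum_{j=1}^nh_j^2\,\omega(j,n+1)\,\mathcal E_j .
$$
Substituting the first inequality repeatedly into the second gives a sum over nonempty sets $S_0\subseteq\{1,\dots,n\}$. Expanding each $\omega$ then adds at most one index to each gap of $S_0$. A given final set $S$ arises from at most $2^{|S|}$ sets $S_0$. With $\Gamma=2C_1$, we therefore have
$$
\mathbb E\|Jx(n)\|^2\le\mu_0(P_{0,n+1}^2)+C_1d_*^2\sum_{S\ne\emptyset}\operatorname{wt}(S). \tag{12}
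$$

We next bound $\Sigma$. For any $i$, the short intervals contribute at most
$$
2h_\circ^2\sum_{z\ge0}(1+zh_\circ)^{-2}\le4h_\circ .
$$
Long intervals contribute only if $i$ is itself a long interval $H_{l_0}$ or an endpoint. In the latter case put $l_0=0$ or $l_0=m$. Suppose that $H_l\le h_i$, and let $2^p$ be the largest power of two dividing $l$. By (V2), $2^p$ also divides $l_0$, so $l-l_0=z2^p$ for a nonzero integer $z$. Moreover, $H_l\le16T4^p$, and the corresponding value of $d$ is at least $Tz^24^p$. Thus
$$
\Sigma\le4h_\circ+\sum_{p\ge0}\sum_{z\ne0}\frac{(16T4^p)^2}{(Tz^24^p)^{2+\delta}}\le4h_\circ+CT^{-\delta}.
$$
As $\Gamma$ does not depend on $T$ or $h_\circ$, we can now fix these parameters so that $\Gamma\Sigma\le10^{-4}$ for all $m$.

By Lemma 2, the last term of (12) is at most $C_1d_*^{-\delta}\le C_1m^{-2\delta}$. The $m$ pads contribute a factor of at most $e^{-256m\theta^2}$ to $P_{0,n+1}$. Lemma 3(i) therefore gives $P_{0,n+1}(\lambda)^2\le C\kappa/m^2$ for $\lambda\in[1/\kappa,1]$. This proves the error bound.

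Finally, by (V3), the total length is at most $256Tm+4Tm^2\sum_jj^{-2}\le Cn^2$. $\square$

### 3.2 Partial Acceleration in Dimension Two

When $D=2$, the noise no longer weakens at large scales, and the sum over $p$ in Step 4 diverges. We replace the dyadic arrangement by one based on Farey fractions.

**Theorem 2.** *Let (A1) and (A2) hold with $D=2$. Then $n_*\le C\kappa^{1-c}$, where $c,C>0$ depend only on $q$ and $K$.*

*Proof.* **Step 1.** For an arbitrary schedule, put $t(i,k)=\sum_{i<j<k}h_j$, $d=1+t$, $r=2$ and $\Gamma=2(1+\gamma)$. Since $(1-z)^2\le e^{-2z}+z^2$, Lemma 1 gives
$$
\mu_k\le e^{-2h_k\lambda}\mu_{k-1}+h_k^2\tilde\zeta_k,\qquad \tilde\zeta_k=\zeta_k+\lambda^2\mu_{k-1}.
$$
Here $\tilde\zeta_k((0,s])\le(1+\gamma)s\,\mathcal E_k$. Consequently, $\tilde\zeta_k(F)\le(1+\gamma)\mathcal E_k\int_0^1F$ for every nonincreasing $F\ge0$.

Use $\lambda e^{-t\lambda}\le1/(1+t)$ and $\int_0^1e^{-t\lambda}d\lambda\le2/(1+t)$. For $\|Jx(0)\|=1$, we get
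$$
\mathcal E_k\le\frac1{d(0,k)}+\sum_{0<j<k}\frac{\Gamma h_j^2\mathcal E_j}{d(j,k)^2},\qquad
\mathbb E\|Jx(n)\|^2\le e^{-2t(0,n+1)/\kappa}+\sum_{j=1}^n\frac{\Gamma h_j^2\mathcal E_j}{d(j,n+1)} .
$$
Because $d^{-1}\le d_*d^{-2}$, the last sum is at most $d_*^2\sum_{S\ne\emptyset}\operatorname{wt}(S)$.

Suppose that $\Gamma\Sigma\le10^{-4}$. Then $h_j\le d(i,j)$ whenever $h_j\le h_i$, so (6) follows from $d(i,k)\le d(i,j)+h_j+d(j,k)$. If also $t(0,n+1)\ge\kappa$, Lemma 2 bounds the error by $e^{-2}+1/10<1/2$.

**Step 2.** Fix $\eta\in(0,1]$, $h_\circ>0$ and an integer $B\ge2$. List the reduced fractions $a/b\in(0,1)$ with $b\le B$ in increasing order, and assign to $a/b$ the interval length
$$
h_{a/b}=h_\circ\sum_{1\le l\le B/b}\Big(\frac B{lb}\Big)^{2+\eta}\le2h_\circ\Big(\frac Bb\Big)^{2+\eta}.
$$
These lengths decrease strictly with $b$. The endpoints $0$ and $n+1$ correspond to $0/1$ and $1/1$.

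Consider distinct fractions $a/b$ and $a_1/b_1$ with $b\le b_1$, and put $z=a_1b-ab_1\neq0$. The time $t$ strictly between them equals $h_\circ\sum(B/y_2)^{2+\eta}$. The sum runs over the integer points $(y_1,y_2)$ with $y_2\le B$ in the open cone spanned by $(a,b)$ and $(a_1,b_1)$.

This cone is tiled by the parallelograms
$$
\{s(a,b)+s_1(a_1,b_1):\ p-1<s\le p,\ \ p_1-1<s_1\le p_1\},\qquad p,p_1=1,2,\dots
$$
Each contains $|z|$ integer points, all with $y_2\le pb+p_1b_1$. For an integer $l\ge2$, the number of pairs with $(l-1)b_1<pb+p_1b_1\le lb_1$ is at least $(l-1)\lfloor b_1/b\rfloor\ge lb_1/(4b)$. Hence
$$
t\ge h_\circ\frac{|z|b_1}{4b}\Big(\frac B{b_1}\Big)^{2+\eta}\sum_{2\le l\le B/b_1}l^{-1-\eta}.
$$
The infinite series exceeds $1/(2\eta)$, so we can choose $Y=Y(\eta)$ with $\sum_{2\le l\le Y}l^{-1-\eta}\ge1/(4\eta)$. If $B/b_1\ge Y$, then
$$
\frac{h_{a_1/b_1}}t\le\frac{32\eta\,b}{|z|\,b_1}.
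$$
For fixed $a/b$ and $z$, the denominator $b_1\ge b$ lies in one residue class modulo $b$, and it determines $a_1$. These fractions therefore contribute at most $C\eta^2$ to $\Sigma$, with $C$ absolute.

Every other interval has length at most $\bar h=2h_\circ Y^{2+\eta}$. If $\bar h\le1$, each of them satisfies
$$
\frac{h_j^2}{(1+t)^2}\le2\bar h\Big(\frac1{1+t}-\frac1{1+t+h_j}\Big).
$$
Telescoping on both sides of $a/b$ bounds their total contribution by $4\bar h$.

Choose first $\eta$ and then $h_\circ$ so small that $\Gamma\Sigma\le10^{-4}$ for all $B$. The schedule has at most $B^2$ intervals and total length at least $h_\circ(B/2)^{2+\eta}$. Step 1 now gives $n_*\le C\kappa^{2/(2+\eta)}$. $\square$

### 3.3 Lower Bounds in Dimensions One and Two

The following bounds apply to every schedule, including schedules that are tailored to the graph and produce arbitrarily large intermediate states.

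**Theorem 3.** *Let (A1) hold on $\mathbb Z_M^D$. There are $c>0$, $\alpha>1/2$ and $M_0$, depending only on $q$, with the following property. If $M\ge M_0$ and $0<\varepsilon<1$, then the length $n$ of every schedule with error at most $\varepsilon$ satisfies*

*(i) $n\ge cM^2\log(1/\varepsilon)$ when $D=1$;*

*(ii) $n\ge cM^{2\alpha}\log(1/\varepsilon)$ when $D=2$.*

*Proof.* We track a weighted sum of logarithms of the modal variances. Without noise, this is the logarithmic potential method for polynomial iterations [19]. The noise prevents a step from annihilating the modes near its root.

Let $\Omega$ be a set of nonzero frequencies that is symmetric modulo $M$, with weights $w_\xi=w_{-\xi}>0$. For $S\subseteq\Omega$, put $w(S)=\sum_{\xi\in S}w_\xi$ and
$$
\Phi_S(h)=\max\Big\{\sum_{\xi\in S}w_\xi\log\big[(1-h\lambda_\xi)^2\big],\ \ \sum_{\xi\in S}w_\xi\log\frac{\sigma h^2\lambda_\xi\,w(S)}{\mathsf Nw_\xi}\Big\}. \tag{13}
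$$

**Lemma 5.** *Let $C_0>0$. Suppose that for every $h>0$ there is a partition of $\Omega$ into sets $S$ with $\sum_S\Phi_S(h)\ge-C_0$. Then error at most $\varepsilon$ requires $n\ge C_0^{-1}w(\Omega)\log(1/\varepsilon)$.*

*Proof.* Take $x(0)$ real, centered and Gaussian, independent of the links, with covariance $\sum_{\xi\in\Omega}w_\xi\chi_\xi\chi_\xi^*$. Put $s_k(\xi)=\mathbb E|\chi_\xi^*x(k)|^2$. By (1) and (5),
$$
s_k(\xi)=(1-h_k\lambda_\xi)^2s_{k-1}(\xi)+X_k,\qquad X_k=\frac{\sigma h_k^2}{\mathsf N}\sum_{\xi\neq0}\lambda_\xi s_{k-1}(\xi).
$$
In particular, $s_k>0$ on $\Omega$. The weighted arithmetic–geometric mean inequality gives
$$
w(S)\log X_k\ge\sum_{\xi\in S}w_\xi\log\frac{\sigma h_k^2\lambda_\xi\,s_{k-1}(\xi)\,w(S)}{\mathsf Nw_\xi}.
$$
Keeping either term of the recursion, we conclude that
$$
\sum_{\xi\in S}w_\xi\log\frac{s_k(\xi)}{s_{k-1}(\xi)}\ge\Phi_S(h_k).
$$
Sum over the partition and over $k$, and apply Jensen's inequality:
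$$
-C_0n\le\sum_{\xi\in\Omega}w_\xi\log\frac{s_n(\xi)}{w_\xi}\le w(\Omega)\log\frac{\sum_{\xi\in\Omega}s_n(\xi)}{w(\Omega)}\le w(\Omega)\log\varepsilon. \qquad\square
$$

*Proof of (i).* For each $j\ge0$ with $y_j:=2^j/M\le1/4$, let $S_j=\{\xi:2^j\le|\xi|<2^{j+1}\}$. Let $\Omega$ be the union of these blocks. Take weights that are constant on each block, with
$$
w(S_0)=y_0^{-2}=M^2,\qquad w(S_j)=y_j^{-7/4}\quad(j\ge1).
$$
We have $|S_j|/\mathsf N=2y_j$, and (2) gives $4y_j^2\le\lambda_\xi\le40y_j^2$ on $S_j$.

Put $\phi_j=\Phi_{S_j}(h)/w(S_j)$. The second term in (13) gives
$$
\phi_j\ge\log(8\sigma h^2y_j^3). \tag{14}
$$
If $hy_j^2\le1/80$, the first term gives $\phi_j\ge-160hy_j^2$. Otherwise (14) gives $\phi_j\ge-C$. In both cases $\phi_j\ge-Chy_j^2$. The negative terms among the $\Phi_{S_j}(h)$ therefore add up to at least
$$
-Ch\Big(1+\sum_jy_j^{1/4}\Big)\ge-Ch .
$$

Let $y_*=(\sigma h^2)^{-1/3}$. By (14), $\phi_j\ge1$ whenever $y_j\ge y_*$. There are three cases.

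- If $y_*\le y_0$, every term is positive.
- If $y_*>1/8$, then $h\le C$, and the sum is at least $-C$.
- If $y_0<y_*\le1/8$, some $y_j$ lies in $[y_*,2y_*]$. Its block contributes at least $(2y_*)^{-7/4}=ch^{7/6}$. The sum is then at least $ch^{7/6}-Ch$, which is bounded below.

Lemma 5 applies with $w(\Omega)\ge M^2$.

*Proof of (ii).* For parameters $\alpha\in[1/2,3/4]$, $R\ge1$ and $\epsilon\in(0,1/2)$, set
$$
\Omega=\{\xi:\lambda_\xi\ge R/\mathsf N\},\qquad w_\xi=\lambda_\xi^{-1-\alpha}/\mathsf N,\qquad U=[1-\epsilon,1+\epsilon].
$$
Given $h$, put $z_\xi=h\lambda_\xi$. Let $\mathfrak m_h$ be the measure that places mass $h^{-\alpha}w_\xi=(h/\mathsf N)z_\xi^{-1-\alpha}$ at $z_\xi$ for each $\xi\in\Omega$.

Split $\Omega$ according to whether $z_\xi\in U$. Use the second term of (13) on $U$ and the first term elsewhere. The argument of the logarithm in the second term is $\sigma z_\xi^{2+\alpha}\mathfrak m_h(U)\ge\sigma\mathfrak m_h(U)/8$. Thus $\sum_S\Phi_S(h)\ge h^\alpha\mathcal F(\mathfrak m_h)$, where
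$$
\mathcal F(\mathfrak m)=\int_{z\notin U}\log\big[(1-z)^2\big]\,d\mathfrak m+\mathfrak m(U)\log\frac{\sigma\,\mathfrak m(U)}8,\qquad 0\log0:=0 .
$$

**Step 1.** For $b\in[0,2]$, let $\mathfrak m^b$ have density $(2/\pi)z^{-1-\alpha}$ on $(b,\infty)$. We choose $\epsilon$ and $\alpha>1/2$ so that $\mathcal F(\mathfrak m^b)>0$ for all $b\in[0,2]$.

First take $\alpha=1/2$ and write $p=\mathfrak m^b(U)$. The substitution $z=y^{-2}$ and (8) give
$$
\mathcal F(\mathfrak m^b)=\frac8\pi\Psi(b^{-1/2})+\int_U\log\frac{\sigma p}{8(1-z)^2}\,d\mathfrak m^b
\ \ge\ \frac8\pi\Psi(b^{-1/2})+p\log\frac{\sigma p}{8\epsilon^2},
$$
with $\Psi(\infty)=0$. If $b\le1/2$, then $p\ge\epsilon$, and the last term is positive once $\epsilon<\sigma/8$. If $1/2\le b\le2$, the first term is bounded below by a positive constant and the last term is at least $-8\epsilon^2/\sigma$.

A small $\epsilon$ therefore works for all $b$. Since $\mathcal F(\mathfrak m^b)$ is jointly continuous in $(b,\alpha)$, positivity persists for some $\alpha>1/2$. Fix these values of $\epsilon$ and $\alpha$.

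**Step 2.** By (A2),
$$
(h/\mathsf N)\,\#\{\xi\ne0:z_\xi\le z\}\le Kz\qquad\text{for all }z>0. \tag{15}
$$
Outside $U$, the integrand in $\mathcal F$ is at least $-Cz$, and it is nonnegative for $z\ge2$. Also $p\log(\sigma p/8)\ge-8/\sigma$ for all $p\geq0$. Hence (15) gives $\mathcal F(\mathfrak m_h)\ge-C$ for all $h,M,R$.

*Claim.* There is an $R$ such that $\mathcal F(\mathfrak m_h)\ge0$ for all $h\ge R$ and all $M$.

Otherwise there is a sequence of triples $(R,h,M)$ with $h\ge R\to\infty$ and $\mathcal F(\mathfrak m_h)<0$. The measure $\mathfrak m_h$ is supported on $z\ge hR/\mathsf N$, so necessarily $hR/\mathsf N<2$. Thus $h/\mathsf N\to0$, and along a subsequence $hR/\mathsf N\to b\in[0,2]$.

The points $y=\sqrt h\,\xi/M$ form a square grid with cell area $h/\mathsf N\to0$, filling a square of side $\sqrt h\to\infty$. By (2), $z_\xi\ge2\|y\|^2$, and $z_\xi-\pi^2\|y\|^2/2\to0$ uniformly for bounded $y$. The disc $\{\pi^2\|y\|^2/2\le z\}$ has area $2z/\pi$. Convergence of Riemann sums shows that $\mathfrak m_h$ converges weakly to the atomless measure $\mathfrak m^b$ on every compact subinterval of $(0,\infty)$.

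By (15), the range $z\le z_0$ contributes $O(z_0^{1-\alpha})$ to $\mathcal F$ for small $z_0$, uniformly along the sequence. The range $z\ge2$ has a nonnegative integrand. Therefore
$$
\liminf\mathcal F(\mathfrak m_h)\ge\mathcal F(\mathfrak m^b)>0,
$$
a contradiction. This proves the claim.

**Step 3.** With this $R$, we have $\sum_S\Phi_S(h)\ge-CR^\alpha$ for every $h>0$. For large $M$, the frequency $(\lceil\sqrt R\rceil,0)$ belongs to $\Omega$ and has weight at least $c\mathsf N^\alpha=cM^{2\alpha}$. Lemma 5 completes the proof. $\square$

### 3.4 The Critical Dimension

**Theorem 4.** *Let (A1) hold on $\mathbb Z_M^D$, with $q$ and $D$ fixed and $M\to\infty$. The best uniform schedule needs $\Theta(M^2)$ samples to reach error $1/2$. Over all schedules,*

*(i) $n_*=\Theta(M^2)$ if $D=1$;*

*(ii) $M^{1+c}\le n_*\le M^{2-c}$ for some $c=c(q)>0$ and all large $M$ if $D=2$;*

*(iii) $n_*=\Theta(M)$ if $D\ge3$.*

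*Proof.* For a uniform interval $h$, (1) and (5) give
$$
\mathbb E\|Jx(k)\|^2\le\mathbb E\|Jx(k-1)\|^2-\big(2h-(1+\sigma)h^2\big)\mathcal E_k .
$$
The choice $h=1/(1+\sigma)$ contracts by a factor $1-h/\kappa$ per sample, so $O(M^2)$ samples suffice.

Conversely, the error of a uniform schedule is at least $\max_{\xi\ne0}(1-h\lambda_\xi)^{2n}$. Since $A$ has trace $\mathsf N/2$, some $\lambda_\xi$ is at least $1/2$, which forces $h<4$. The eigenvalue $1/\kappa$ then forces $n\ge c\kappa$.

In view of Theorems 1–3, only the lower bound in (iii) remains. Let $x(0)$ equal $1$ on $\lfloor M/2\rfloor$ consecutive layers of the torus and $-1$ on the others. Then $\|Jx(0)\|^2\le\mathsf N$. After $n$ samples, at least $\lfloor M/2\rfloor-2n$ layers of each sign are unchanged, whatever the links do. Hence $\|Jx(n)\|^2\ge(M-1-4n)\mathsf N/M$, and so $n_*\ge(M-2)/8$. $\square$

The obstruction in low dimension disappears when failures are reciprocal.

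**Corollary 1.** *On $\mathbb Z_M^D$, suppose that the two arcs of each edge are available together with probability $q$, independently over edges and samples. Then $n_*=\Theta(M)$ for every fixed $D\ge1$ and $q\in(0,1)$.*

*Proof.* Let $v_e$ be a signed incidence vector of the edge $e$. By edge-transitivity,
$$
\|\Pi_sv_e\|^2=\frac{\operatorname{Tr}(\Pi_sL)}{D\mathsf N}\le4Ks^{1+D/2}.
$$
Therefore
$$
\mathbb E\|\Pi_sZ_kx\|^2=\frac{q(1-q)}{(2\Delta q)^2}\sum_e\|\Pi_sv_e\|^2(v_e'x)^2\le2K\sigma s^{1+D/2}\,x'Ax .
$$
Thus (3) and (4) hold with $\gamma=2K\sigma$ and $\nu=1+D/2>1$, and the proof of Theorem 1 applies. The bound $n_*\ge(M-2)/8$ is unchanged. $\square$

## 4 Markovian Random Networks

We now turn to the second link model of [4], in which each link makes one Markov transition per sample.

**(A3)** *The availability indicators of the arcs are independent two-state Markov chains indexed by $k$, with failure probability $p_f\in(0,1)$ and recovery probability $p_r\in(0,1)$.*

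Define $\tilde n_*$ as in Definition 1, taking the supremum also over the initial states of the links. Let $n_*$ refer to (A1) with the stationary probability $q=p_r/(p_f+p_r)$.

**Theorem 5.** *Under (A3), $\tilde n_*\le Cn_*\log(\mathsf Nn_*)$, where $C$ depends only on $p_f$ and $p_r$. In particular, $\tilde n_*=O(M\log M)$ on $\mathbb Z_M^D$ for fixed $D\ge3$.*

*Proof.* Take a schedule of length $2n_*$ with error at most $1/4$ under (A1). Before each of its intervals, insert $l$ intervals of length zero. These advance the chains without changing the state.

Put $\varrho=|1-p_f-p_r|<1$. Every transition probability over $l$ or more steps is at most $1+C\varrho^l$ times the corresponding stationary probability. There are at most $\mathsf N^2$ arcs. The joint law of the $2n_*$ graphs that affect the state therefore has density at most
$$
(1+C\varrho^l)^{2n_*\mathsf N^2}
$$
with respect to their law under (A1). This is at most $3/2$ for some $l\le C\log(\mathsf Nn_*)$, and the error is then at most $3/8$. By continuity, the zero lengths can be replaced by small positive ones while keeping the error below $1/2$. $\square$

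## 5 Conclusions

We have shown that, under a spectral dimension bound with dimension greater than two, the choice of sampling instants alone gives square-root acceleration over independently failing links. On tori, two is the critical dimension. The table lists the number of samples needed to halve the mean-square disagreement on $\mathbb Z_M^D$, for fixed $q\in(0,1)$ and large $M$.

| | $D=1$ | $D=2$ | $D\ge3$ |
|---|---|---|---|
| Independent arcs, uniform sampling | $\Theta(M^2)$ | $\Theta(M^2)$ | $\Theta(M^2)$ |
| Independent arcs, best schedule | $\Theta(M^2)$ | between $M^{1+c}$ and $M^{2-c}$ | $\Theta(M)$ |
| Reciprocal failures, best schedule | $\Theta(M)$ | $\Theta(M)$ | $\Theta(M)$ |

The guarantees concern the state at the end of a schedule. Intermediate disagreement can be large, and the constants have not been optimized. The exact order of $n_*$ in dimension two remains open, as does the need for the logarithm in Theorem 5.
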